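# A Short Proof of Activized Learning with Uniform Classification Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Hanneke (2013) showed that every VC class has a universal activizer under uniform classification noise. This is a single procedure that turns any passive learner into an active learner with asymptotically smaller label complexity. We give a short, self-contained proof by means of a simpler activizer. It infers labels by counting the labelings of $d$ random points, where $d$ is the VC dimension, and it restores the noise exactly by guessing the number of flipped labels. Beyond basic measure theory, the proof uses only the inequalities of Hoeffding and of Vapnik and Chervonenkis.

## 1. Introduction

An active learner chooses which of its unlabeled examples will be labeled, and so may need fewer labels than a passive learner. It is natural to ask whether such a saving is always available, however well the passive learner is suited to the problem.

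For noise-free learning of a VC class, Balcan, Hanneke and Vaughan (2010) obtained such a saving when the marginal distribution is known. Hanneke (2009; 2012) removed that assumption by constructing a *universal activizer*, which improves any passive algorithm given to it as a subroutine. Yang and Hanneke (2013) extended this to the uniform classification noise of Angluin and Laird (1988). Theirs is the only proof of the extension that we know. Later work on universal rates for active learning (Hanneke et al., 2024) studies the best rates for a class, rather than improvement over each passive algorithm.

The proof of Yang and Hanneke has three stages: infer most labels of a large sample, put the noise back, and select among the resulting classifiers. The first stage is the hardest. They obtain it from Hanneke's (2012) theory of shatterable sets and defer its proof to an online appendix. We keep their plan and replace the argument for each stage. In particular, the theory of shatterable sets gives way to one elementary lemma.

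Section 2 gives the definitions and compares the two proofs. Section 3 treats label inference, and Section 4 treats re-noising and selection. Section 5 assembles the activizer and proves the theorem.

## 2. Notation and Definitions

The setting is that of Yang and Hanneke (2013). Let $\mathcal D_{XY}$ be a distribution on $\mathcal X\times\{-1,+1\}$ with marginal $\mathcal D$ on $\mathcal X$, and let $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$. Let $\mathbb C$ be a class of classifiers with VC dimension $d<\infty$. As is customary, the sets and suprema below are assumed measurable.

**Definition 1.** $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C)$ if there are $h^*\in\mathbb C$ and $\eta\in[0,1/2)$ such that $\mathbb P(Y\ne h^*(X)\mid X)=\eta$.

For such a distribution, put $\rho(h)=\mathcal D(h\ne h^*)$. Every classifier $h$, whether in $\mathbb C$ or not, has excess error
$$\mathrm{ex}(h):=\mathrm{er}(h)-\eta=(1-2\eta)\rho(h)\in[0,1].$$

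The data form an infinite i.i.d. sequence from $\mathcal D_{XY}$, whose first $m$ terms are denoted $\mathcal Z_m$. A passive algorithm $\mathcal A_p$ is any map from finite labeled sequences to classifiers. An active algorithm with budget $n$ sees all the unlabeled points, requests at most $n$ labels sequentially, and returns a classifier. It may use internal randomness.

**Definition 2.** An algorithm *achieves label complexity* $\Lambda$ if its expected error is at most $\varepsilon$ for all $\mathcal D_{XY}$, all $\varepsilon>0$ and all $n\ge\Lambda(\varepsilon,\mathcal D_{XY})$. Here an active algorithm is run with budget $n$, and a passive algorithm is run on $\mathcal Z_n$.

**Definition 3.** A distribution $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C)$ is *nontrivial* for $\Lambda_p$ if $\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})$ is finite for all $\varepsilon>0$ and is $\omega(\log^k(1/\varepsilon))$ as $\varepsilon\to0$, for every $k\ge0$.

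**Definition 4.** A meta-algorithm $\mathcal A_a$ is a *universal activizer* for $\mathbb C$ under $\mathrm{UniformNoise}(\mathbb C)$ if the following holds for every passive algorithm $\mathcal A_p$ and every label complexity $\Lambda_p$ that it achieves. The active algorithm $\mathcal A_a(\mathcal A_p,\cdot)$ achieves a label complexity $\Lambda_a$ such that each nontrivial $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C)$ has a constant $c\ge1$ with
$$\Lambda_a(\eta+c\varepsilon,\mathcal D_{XY})=o\big(\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})\big)\qquad(\varepsilon\to0).$$

We use two standard inequalities.

- **Hoeffding (1963).** An average of $s$ independent variables, each confined to an interval of length $b$, differs from its mean by more than $a$ with probability at most $2e^{-2sa^2/b^2}$.
- **Vapnik and Chervonenkis (1971).** If $\mathrm{er}_t$ is the empirical error on $t$ independent examples, then
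$$\mathbb P\Big(\sup_{h\in\mathbb C}|\mathrm{er}_t(h)-\mathrm{er}(h)|>\alpha\Big)\le 8(t+1)^d e^{-t\alpha^2/32}.$$
For this form, see Devroye, Györfi and Lugosi (1996, Chapters 12–13).

In the analysis, $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C)$ is fixed and $n$ is the total label budget. *With high probability* means with failure probability $o(\exp\{-n^{1/12}\})$ as $n\to\infty$, all other parameters being fixed.

We split the data in advance into infinitely many disjoint infinite streams. Each call for *fresh* points opens a new stream, whose points we renumber from 1.

### 2.1. Summary of Results

We prove that every VC class has a universal activizer under uniform classification noise. Theorem 1 of Yang and Hanneke names a particular meta-algorithm as its witness. Changing the witness is part of our simplification, and we do not reanalyze theirs. The hypotheses and the guarantee are unchanged. We also recover their remainder $\exp\{-\Omega(n^{1/12})\}$ and their refinement that $c$ can be $1+o(1)$.

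The idea is to show, for each fixed $j$, that $n$ labels eventually suffice to imitate a passive sample of size $jn$. The stages compare as follows.

| Stage | Yang and Hanneke (2013) | Present proof |
|---|---|---|
| Inference | $d+1$ runs to find a critical shattering order, nested estimates of conditional probabilities, and a random sample size | One score, which is a plain average, and deterministic sample sizes |
| Re-noising | A separate estimation phase, a grid of noise rates, a likelihood-ratio bound, and a special case for $\eta=0$ | Guess the number of flips; the right guess gives the exact distribution |
| Selection | A recursive tournament whose losses compound over rounds | One pass through the list |

Several ingredients come from earlier work.

- Passing to the limit over shrinking balls around $h^*$ is the method of Balcan et al. (2010) and Hanneke (2012). Lemma 1(a) adapts Hanneke's argument from shattered sets to labelings.
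- Predicting with the larger half of a version space is the halving rule (Littlestone, 1988). Hanneke (2012) and Goel et al. (2023) measure the halves by shattering probabilities.
- Lemma 1(b) uses leave-one-out symmetry, in the spirit of Haussler, Littlestone and Warmuth (1994). Edelman and Goel (2026) and Blanchard et al. (2026) apply such symmetry to related potentials for prediction with abstention.
- Querying the least confident points is uncertainty sampling (Lewis and Gale, 1994).
- Resampling given a sufficient statistic is classical. Axelrod et al. (2022) use it to enlarge samples.
- Our selection rule is the sequential elimination of Falahatgar et al. (2017), with classifiers compared on their disagreement region as in Yang and Hanneke's tournament.

## 3. Active Learning Based on Counting Labelings

For $W\subseteq\mathbb C$ and a tuple $S=(x_1,\dots,x_k)$, define
$$W(S)=\{(h(x_1),\dots,h(x_k)):h\in W\},\qquad W[x,y]=\{h\in W:h(x)=y\}.$$
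We measure the size of $W$ by the expected number of labelings it gives to $d$ random points:
$$\Phi(W)=\mathbb E\,|W(U)|,\qquad U\sim\mathcal D^d .$$
This quantity is monotone in $W$ and lies in $[0,2^d]$. Let
$$B_r=\{h\in\mathbb C:\rho(h)\le r\},\qquad \Phi_0=\lim_{r\downarrow0}\Phi(B_r).$$

The next lemma says that, in the limit, imposing the correct label at $x$ loses no labelings, while imposing the wrong label loses some. For example, take intervals on $[0,1]$, with $\mathcal D$ uniform and the empty interval as target. Short intervals typically label two random points in three ways. All three survive if $x$ must be negative, but only one survives if $x$ must be positive.

**Lemma 1.**

*(a) For every $r>0$ and almost every $x$, $\ \Phi(B_r[x,h^*(x)])\ge\Phi_0$.*

*(b) For almost every $x$, $\ \lim_{r\downarrow0}\Phi(B_r[x,-h^*(x)])<\Phi_0$.*

*Proof.* Let $K(S)=\bigcap_{r>0}B_r(S)$. The sets $B_r(S)$ are finite and nested, so they equal $K(S)$ for all small $r$. By bounded convergence, $\Phi_0=\mathbb E|K(U)|$.

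(a) Fix $U$ and $\sigma\in K(U)$. For each $s\in(0,r]$, some $h\in B_s$ gives $U$ the labeling $\sigma$. This $h$ lies in $B_r[x,h^*(x)]$ for all $x$ outside a set of probability at most $s$. Since $s$ is arbitrary, $\sigma\in B_r[x,h^*(x)](U)$ for almost every $x$. By Fubini's theorem, almost every $x$ therefore satisfies $K(U)\subseteq B_r[x,h^*(x)](U)$ for almost every $U$. Taking expected cardinalities proves (a).

(b) By bounded convergence, the limit equals
$$\mathbb E\,\big|\{\sigma:(\sigma,-h^*(x))\in K(U,x)\}\big|.$$
The set being counted is contained in $K(U)$. Hence, if $x$ lies in the set $A$ where the inequality in (b) fails, then for almost every $U$,
$$(\sigma,-h^*(x))\in K(U,x)\quad\text{for all }\sigma\in K(U).\tag{1}$$

Suppose $\mathcal D(A)>0$. By Fubini's theorem, almost every $S=(x_0,\dots,x_d)\in A^{d+1}$ satisfies (1) for every $i$, with $x=x_i$ and $U$ the other $d$ points. Fix such an $S$.

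Deleting coordinate $i$ from a member of $K(S)$ gives a member of the corresponding $K(U)$. So (1) says that $K(S)$ is closed under overwriting any coordinate $i$ by $-h^*(x_i)$. Since $K(S)$ contains the labeling given by $h^*$, it contains all $2^{d+1}$ labelings. Then $\mathbb C$ shatters $d+1$ points, a contradiction. $\square$

The learner does not know $B_r$, but a set of near-minimizers of the empirical error can stand in for it. From $t=\lfloor n/3\rfloor$ labeled examples, with $\alpha=n^{-1/3}$, define
$$\hat\eta=\min_{h\in\mathbb C}\mathrm{er}_t(h),\qquad V=\{h\in\mathbb C:\mathrm{er}_t(h)\le\hat\eta+3\alpha\}.\tag{2}$$

> **Subroutine 1.** *Input:* $n$, $j$, $V$. *Output:* a labeled sample and a set $J$ of indices.
>
> 1. Take $m=jn$ fresh points $X_1,\dots,X_m$ and $n$ fresh unlabeled $d$-tuples $U_1,\dots,U_n$.
> 2. Define the score $f(x)=\frac1n\sum_{s=1}^n\big(|V[x,+1](U_s)|-|V[x,-1](U_s)|\big)$.
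> 3. For the $q=\lfloor 2^{-j}n/3\rfloor$ indices with smallest $|f(X_i)|$, breaking ties by index, request $Y_i$ and set $\hat y_i=Y_i$.
> 4. Let $J$ be the remaining indices. For $i\in J$, set $\hat y_i=\operatorname{sign}f(X_i)$, where $\operatorname{sign}0=+1$.
> 5. Return $(X_i,\hat y_i)_{i\le m}$ and $J$.

**Lemma 2.** *Fix $j\ge1$, and run Subroutine 1 with $V$ from (2). With high probability, $|\hat\eta-\eta|\le\alpha$ and $\hat y_i=h^*(X_i)$ for all $i\in J$.*

*Proof.* Let $\beta=2^{-j}/(9j)$, so that $q=\lfloor3\beta m\rfloor\ge2\beta m$ for large $n$. Put
$$\Delta_r(x)=\Phi_0-\Phi(B_r[x,-h^*(x)]).$$
By Lemma 1(b), as $r\downarrow0$ this increases to a limit that is positive almost everywhere. Choose $\tau>0$ with $\mathcal D(\lim_{r\downarrow 0}\Delta_r\le3\tau)<\beta$. We also have $\Delta_r(x)\ge\Phi_0-\Phi(B_r)$ for every $x$, and this lower bound tends to $0$. We can therefore fix $r>0$, independent of $n$, such that
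$$\Delta_r\ge-\tau\ \text{ everywhere},\qquad \mathcal D(\Delta_r\le3\tau)<\beta.\tag{3}$$

By the Vapnik–Chervonenkis inequality, with high probability $|\mathrm{er}_t(h)-\mathrm{er}(h)|\le\alpha$ for all $h\in\mathbb C$. On this event $|\hat\eta-\eta|\le\alpha$ and, for large $n$,
$$B_\alpha\subseteq V\subseteq B_{5\alpha/(1-2\eta)}\subseteq B_r.$$
Condition on an initial sample in this event. By monotonicity of $\Phi$ and Lemma 1(a), almost every $x$ satisfies
$$\mathbb E[h^*(x)f(x)]=\Phi(V[x,h^*(x)])-\Phi(V[x,-h^*(x)])\ge\Delta_r(x).$$

The score $f(x)$ averages $n$ independent terms in $[-2^d,2^d]$. Hoeffding's inequality and a union bound thus show that, with probability $1-e^{-\Omega(n)}$,
$$h^*(X_i)f(X_i)\ge\Delta_r(X_i)-\tau\quad\text{for all }i\le m.\tag{4}$$
By (3) and Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ at most $2\beta m\le q$ indices have $\Delta_r(X_i)\le3\tau$.

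On these two events, at most $q$ indices have $|f(X_i)|\le2\tau$, so all such indices are queried. Every $i\in J$ then has $|f(X_i)|>2\tau$, while (3) and (4) give $h^*(X_i)f(X_i)\ge-2\tau$. Hence $h^*(X_i)f(X_i)>0$. $\square$

## 4. An Active Meta-algorithm for Uniform Classification Noise

**Re-noising the Sample.** A passive algorithm may rely on the noise in its input, so the inferred labels must be corrupted again. Given the number of corrupted labels, their positions are uniformly random, whatever $\eta$ is. It is therefore enough to guess that number.

> **Subroutine 2.** *Input:* $n$, $\hat\eta$, and the output of Subroutine 1. *Output:* a list of labeled samples.
>
> 1. Draw a uniformly random ordering of $J$.
> 2. For each integer $k\in[0,|J|]$ within $n^{3/4}$ of $\hat\eta|J|$, output a copy of $(X_i,\hat y_i)_{i\le m}$ in which the labels at the first $k$ indices of this ordering are negated.

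**Lemma 3.** *Fix $j\ge1$. There is a random sample $R^*$, distributed exactly as $\mathcal Z_{jn}$, which with high probability is among the outputs of Subroutine 2.*

*Proof.* Let $F=\{i\in J:Y_i\ne h^*(X_i)\}$, and let $F'$ consist of the first $|F|$ indices in the random ordering of $J$. Define $R^*$ by giving $X_i$ the label $Y_i$ if $i\notin J$, the label $-h^*(X_i)$ if $i\in F'$, and the label $h^*(X_i)$ if $i\in J\setminus F'$.

The set $J$ was chosen without looking at any of $Y_1,\dots,Y_m$. So, conditionally on $J$, the points $X_i$ and the labels outside $J$, the set $F$ includes each element of $J$ independently with probability $\eta$. Given also $|F|$, both $F$ and $F'$ are uniformly random subsets of $J$ of that size. Thus $R^*$ has the same distribution as $(X_i,Y_i)_{i\le m}$.

Since $|J|\le jn$, Hoeffding's inequality puts $|F|$ within $n^{3/4}/2$ of $\eta|J|$, except with probability at most $2e^{-\sqrt n/(2j)}$. On the event of Lemma 2, all inferred labels agree with $h^*$, and $|\hat\eta-\eta|\,|J|\le jn^{2/3}\le n^{3/4}/2$ for large $n$. When both events occur, Subroutine 2 tries $k=|F|$, and the corresponding output is $R^*$. $\square$

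**One Pass for Classifier Selection.** Running $\mathcal A_p$ on these samples gives a list of classifiers. We scan the list while holding an incumbent, which is replaced only when a challenger beats it by a margin.

> **Subroutine 3.** *Input:* $n$ and classifiers $h_1,\dots,h_N$. *Output:* one of these classifiers.
>
> 1. Set $\ell=\lfloor n/(3N)\rfloor$, $\gamma=n^{-1/20}$ and $g=h_1$.
> 2. For $h=h_2,\dots,h_N$ in turn:
>    - Take the first $\ell$ points of a fresh stream on which $g$ and $h$ disagree. If there are fewer than $\ell$, skip $h$.
>    - Request their labels. If $\sum Y h(X)>\gamma\ell$ over these points, set $g\leftarrow h$.
> 3. Return $g$.

For $n$ large enough that $2\gamma<1-2\eta$, define
$$\kappa_n=\frac{1-2\eta+2\gamma}{1-2\eta-2\gamma}.$$
This decreases to $1$ as $n\to\infty$.

**Lemma 4.** *With high probability, uniformly over lists of length $N\le3n^{3/4}\log_2n$, the output $\hat h$ of Subroutine 3 satisfies $\mathrm{ex}(\hat h)\le\kappa_n\min_i\mathrm{ex}(h_i)$.*

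*Proof.* Consider a comparison with $\mathcal D(g\ne h)>0$. Given the past, the $\ell$ terms $Yh(X)\in\{-1,+1\}$ are independent, with mean
$$\mu=\frac{\mathrm{er}(g)-\mathrm{er}(h)}{\mathcal D(g\ne h)}=\frac{(1-2\eta)(\rho(g)-\rho(h))}{\mathcal D(g\ne h)}.$$
For large $n$ we have $\ell\ge n^{1/5}$. By Hoeffding's inequality, every such comparison has its empirical mean within $\gamma$ of its $\mu$, except with total probability at most $2N\exp\{-n^{1/10}/2\}$. On this event:

- If $h$ replaces $g$, then $\mu>0$, so $\rho(h)\le\rho(g)$.
- If $g$ is kept, then $\mu\le2\gamma$. Since $\mathcal D(g\ne h)\le\rho(g)+\rho(h)$, this gives $\rho(g)\le\kappa_n\rho(h)$.

Both conclusions also hold when $\mathcal D(g\ne h)=0$, since then $\rho(g)=\rho(h)$. So the incumbent's value of $\rho$ never increases, and it is at most $\kappa_n\rho(h_i)$ once $h_i$ has been considered. Multiplying by $1-2\eta$ proves the lemma. $\square$

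## 5. Main Result: A Universal Activizer for $\mathbb C$ under Uniform Classification Noise

The learner cannot tell which values of $j$ are safe for a given budget, so it tries a growing range of them.

> **Meta-Algorithm A.** *Input:* a passive algorithm $\mathcal A_p$ and a budget $n$. *Output:* a classifier $\hat h$, which is arbitrary if $n<3$.
>
> 1. Request the labels of $\lfloor n/3\rfloor$ fresh points, and form $\hat\eta$ and $V$ by (2).
> 2. For each $j=1,\dots,\lfloor\log_2n\rfloor$, run Subroutine 1 and then Subroutine 2.
> 3. Apply $\mathcal A_p$ to every sample output by Subroutine 2.
> 4. Return the classifier that Subroutine 3 selects from the resulting list.

Steps 1, 2 and 4 each request at most $n/3$ labels, so the budget is respected. The list in Step 4 is nonempty and has length at most $(2n^{3/4}+1)\log_2n\le3n^{3/4}\log_2n$.

**Theorem 1.** *For every VC class $\mathbb C$, Meta-Algorithm A is a universal activizer for $\mathbb C$ under $\mathrm{UniformNoise}(\mathbb C)$. Moreover, $c$ in Definition 4 can be any constant greater than $1$, or a suitable function $c(\varepsilon)=1+o(1)$.*

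*Proof.* Fix $\mathcal A_p$, a distribution $\mathcal D_{XY}\in\mathrm{UniformNoise}(\mathbb C)$ and an integer $j\ge1$. This $j$ is tried whenever $n$ is large. Subroutine 3 uses fresh data, so Lemma 4 applies conditionally on its input list. Together with Lemma 3, it gives
$$\mathrm{ex}(\hat h)\le\kappa_n\,\mathrm{ex}(\mathcal A_p(R^*))$$
with high probability. Excess errors lie in $[0,1]$, and $R^*$ is distributed as $\mathcal Z_{jn}$. Hence there is an integer $n_j$ such that, for all $n\ge n_j$,
$$\mathbb E[\mathrm{ex}(\hat h)]\le\kappa_n\,\mathbb E[\mathrm{ex}(\mathcal A_p(\mathcal Z_{jn}))]+\exp\{-n^{1/12}\}.\tag{5}$$

Suppose $\mathcal A_p$ achieves $\Lambda_p$. Let $\Lambda_a(\varepsilon,\mathcal D_{XY})$ be the least budget from which onward the meta-algorithm has expected error at most $\varepsilon$, or $\infty$ if there is none. This defines, for all distributions, a label complexity that the meta-algorithm achieves. For small $\varepsilon$, set
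$$L(\varepsilon)=\big\lceil(2\ln(1/\varepsilon))^{12}\big\rceil,\qquad c(\varepsilon)=\kappa_{L(\varepsilon)}+\varepsilon .$$
Neither depends on $j$, and $c(\varepsilon)\to1$ as $\varepsilon\to0$.

If $n\ge L(\varepsilon)$ and $jn\ge\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})$, the right side of (5) is at most $\kappa_{L(\varepsilon)}\varepsilon+\varepsilon^2=c(\varepsilon)\varepsilon$. Therefore
$$\Lambda_a(\eta+c(\varepsilon)\varepsilon,\mathcal D_{XY})\le\max\Big\{n_j,\ L(\varepsilon),\ \big\lceil\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})/j\big\rceil\Big\}.$$
If $\mathcal D_{XY}$ is nontrivial, then constants and $L(\varepsilon)$ are $o(\Lambda_p(\eta+\varepsilon,\mathcal D_{XY}))$, so
$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(\eta+c(\varepsilon)\varepsilon,\mathcal D_{XY})}{\Lambda_p(\eta+\varepsilon,\mathcal D_{XY})}\le\frac1j .$$
Since $j$ is arbitrary, the ratio tends to $0$. Finally, $\Lambda_a$ is nonincreasing in its first argument, so the same holds with any constant $c>1$ in place of $c(\varepsilon)$. $\square$

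## 6. Conclusions

The existence of universal activizers under uniform classification noise rests on two facts. Near the target, a wrong label reduces the expected number of labelings of $d$ random points, and a correct label does not. Uniform noise can be reproduced exactly from a single count, and the plausible counts are few enough to try them all.

The proof does not settle two questions raised by Yang and Hanneke: whether $c=1$ is always attainable, and which broader noise models admit universal activizers.
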